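# The Price of Positivity for Plug-and-Play Kernel Denoisers: A Sharp Threshold at Step Size Two in Multichannel Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) algorithms with a kernel denoiser converge linearly: ISTA for step sizes $\gamma<2$, and ADMM for every penalty $\gamma>0$. The proofs rely on nonnegative weights. We study what nonnegativity costs when one denoiser is shared by the $c$ channels of an image and its weights are chosen optimally, even with knowledge of the true image. Measurements are noiseless. For inpainting of images with independent Gaussian entries, there is a sharp threshold at $\gamma=2$. Accurate recovery needs $\exp(\Theta(c))$ observed pixels for each $\gamma<2$, and at least $\exp(\Omega(c^{1/3}))$ for $\gamma=2$. Polynomially many suffice for each $\gamma>2$. For superresolution of such images with $\gamma\le2$ and subexponentially many pixels, every kernel denoiser leaves a constant relative error or sends some pixel far out of range. For arbitrary images and forward operators, we bound the convergence speed of ISTA by the error of its limit and the small singular values of the operator. In contrast, under a restricted injectivity condition, ADMM with a suitable denoiser reaches any accuracy at a fixed contraction factor. The lower bounds hold for every search window. The upper bounds use an unrestricted window and an exact guide.

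## I. Introduction

Plug-and-Play (PnP) methods regularize an inverse problem by running a denoiser inside an iterative solver [2]. Their convergence is best understood for kernel denoisers, such as nonlocal means (NLM) [3] and its symmetric version DSG-NLM [2], which replace each pixel by a weighted average of other pixels [4]. For this class, Sinha, Kumar, Athalye and Chaudhury [1] proved global linear convergence for inpainting, deblurring and superresolution, extending [5]. The guarantee does not depend on how the weights are computed. Recent work therefore learns the weights, with the aim of approaching the quality of deep denoisers while keeping the guarantee [7], [8].

This raises a question that the convergence theory leaves open: how good can the limit be, if the weights are as good as possible? We study it for an image $X\in\mathbb R^{n\times c}$, with $n$ pixels and $c$ channels, observed through

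$$B=AX,\qquad A\in\mathbb R^{m\times n}.$$

The same denoiser is applied to each channel, as is usual for color and hyperspectral images [9].

### A. PnP algorithms

A kernel denoiser has the form $W=D^{-1}K$ with $D$ diagonal (Sec. II-A). We use the scaled algorithms of [1], [6], which reduce to the standard ones for symmetric denoisers, where $D=I$. The **PnP-ISTA** update is

$$X_{k+1}=W\big(X_k+\gamma D^{-1}A^\top(B-AX_k)\big). \tag{1}$$

Its linear part is $P=W(I-\gamma D^{-1}A^\top A)$. The output of **PnP-ADMM** at step $k$ is $WU_k$, where $U_k$ follows an affine recursion with linear part

$$R=\tfrac12(I+FV),\qquad F=2(I+\gamma D^{-1}A^\top A)^{-1}-I,\qquad V=2W-I. \tag{2}$$

The ADMM penalty is called $\rho$ in [1]. We call it $\gamma$ because, at equal parameter values, the two algorithms have the same fixed point $\hat X$ (see, e.g., [10]). They are often treated as interchangeable for this reason. However, convergence is guaranteed only for $\gamma<2$ with ISTA, and for all $\gamma>0$ with ADMM.

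### B. Contributions

We show that this difference in range determines what can be reconstructed. A *Gaussian image* is one with independent $N(0,1)$ entries.

1. For inpainting with $\gamma\le2$, we prove a maximum principle that holds for all kernel denoisers at once (Thm. 2).

2. Our main result is a sharp threshold for inpainting of Gaussian images (Thm. 3). The number of observed pixels needed by the best kernel denoiser is exponential in $c$ for $\gamma<2$, superpolynomial for $\gamma=2$, and polynomial for every $\gamma>2$. With weights of both signs, $c+1$ pixels suffice at $\gamma=1$.

3. For superresolution of Gaussian images with $\log n\ll c$ and bounded $\gamma$, every kernel denoiser leaves a constant relative error or produces a pixel far outside the range of the image (Thm. 4).

4. For arbitrary images, we prove a tradeoff between the speed and accuracy of ISTA (Thm. 5). If the pixel values are distinct and $m<n/2$, a relative error $\delta$ forces a contraction factor of $1-O(\delta)$, with a constant depending on the image. ADMM has no such tradeoff when $A$ is injective on the span of the channels and the constants (Thm. 6).

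### C. Organization

Sec. II gives the background. Secs. III and IV treat inpainting and superresolution. Sec. V relates the contraction factor to the reconstruction error. Three auxiliary proofs are in the Appendix.

### D. Notation

The all-ones vector is $e$, the indicator of pixel $i$ is $\mathbf 1_i$, and $\Pi_0=I-ee^\top/n$. The rows of $X,Z,B$ are $x_i,z_i,b_i\in\mathbb R^c$, and $|\cdot|$ denotes their Euclidean norm. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for induced matrix norms. The spectral radius is $\varrho(\cdot)$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. A matrix is *stochastic* if it is nonnegative with unit row sums. Finally, $t_+=\max(t,0)$.

## II. Background

### A. Kernel denoiser

**Assumption 1.** $W=D^{-1}K$, where $D=\operatorname{diag}(Ke)=\operatorname{diag}(d_i)$ and $K$ is symmetric, positive semidefinite, nonnegative and irreducible. Moreover, either $K_{ii}=1$ for all $i$, or $Ke=e$.

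These are the two classes studied in [1], represented by NLM and DSG-NLM. We call both *kernel denoisers*, and the second class *symmetric denoisers*. In both cases $D\succeq I$, and $W$ is self-adjoint for $\langle u,v\rangle_D=u^\top Dv$, with spectrum in $[0,1]$. We place no restriction on the search window or on how $K$ is computed.

**Assumption 2.** $A$ is nonnegative and nonzero, and $A^\top Ae\le e$ entrywise.

This holds for inpainting, where $A$ selects $m$ pixels. It also holds for deblurring and superresolution with a periodic, nonnegative, normalized blur. It implies $Ae\ne0$ and $\|A^\top A\|_2\le\|A^\top A\|_\infty\le1$.

Let $L=D-K$ be the graph Laplacian, so that

$$\langle LZ,U\rangle=\sum_{i<j}K_{ij}\langle z_i-z_j,u_i-u_j\rangle. \tag{3}$$

At a fixed point of (1), the input to the denoiser is $Z=\hat X+\gamma D^{-1}A^\top(B-A\hat X)$. Thus

$$\hat X=WZ,\qquad LZ=\gamma A^\top(B-A\hat X),\qquad Z-X=(I-\gamma D^{-1}A^\top A)(\hat X-X). \tag{4}$$

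**Proposition 1.** For every $\gamma>0$, the fixed point exists and is unique. It has the form $\hat X=HB$, where $H$ depends only on $W$, $D$, $A$ and $\gamma$.

*Proof.* The fixed-point equation is a square linear system for each channel. It suffices to show that $x=Wz$ and $Lz=-\gamma A^\top Ax$ force $x=0$. We have $-\gamma\|Ax\|^2=\langle z,W(I-W)z\rangle_D\ge0$. Hence $Ax=0$ and $Lz=0$. By irreducibility, $x=z$ is a multiple of $e$. Since $Ae\ne0$, we get $x=0$. ∎

**Remark 1.** Let $\mathcal X$ be the span of $e$ and the columns of $X$. By linearity, a denoiser that recovers $X$ recovers every image in $\mathcal X$. We can therefore also read $X$ as a known guide, and take the unknown to be the grayscale image $Xa$ with $a\sim N(0,I/c)$. If $W$ does not depend on $a$, the mean squared error per pixel is $\|\hat X-X\|^2/(nc)$. In this reading, weights computed from $X$ use only available information.

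### B. Prior work

**Theorem 1** ([1], [5]). For inpainting, deblurring and superresolution with a kernel denoiser, $\|P\|_D<1$ when $0<\gamma<2$. If $W$ is invertible, then $\|R\|_D<1$ for every $\gamma>0$.

Here $\|\cdot\|_D$ is the operator norm induced by $\langle\cdot,\cdot\rangle_D$. The number $2$ cannot be increased. For inpainting with $W$ close to $I$, the matrix $P$ has an eigenvalue close to $1-\gamma$.

Existing recovery results for PnP give upper bounds for a fixed denoiser [11]–[13]. The closest is that of Gavaskar, Athalye and Chaudhury [11]. They recover signals in the range of a linear denoiser from random measurements by minimizing the induced regularizer under a hard data constraint, which corresponds to $\gamma=\infty$. We know of no earlier lower bound for PnP that holds for all kernel weights.

Several classical ideas enter our proofs. Korovkin [14] showed that positive linear operators have limited approximation power. The maximum principle for harmonic interpolation on graphs is standard [15], and the case $\gamma\le1$ of Thm. 2 is a version of it. Exponential thresholds for random convex hulls go back to [16]; see [17] for Gaussian points. Lemma 2 exploits the dependence of $\ell^p$ spectra on $p$ for trees [18].

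### C. An example with signed weights

Define

$$\beta=\min\{\|Au\|^2:\ u\in\mathcal X,\ \|u\|=1\}. \tag{5}$$

The condition $\beta>0$ is the restricted nullity property of [1], with $\mathcal X$ in place of the constants. For a Gaussian image it holds almost surely once $\operatorname{rank}A\ge c+1$.

Let $W$ be the orthogonal projector onto $\mathcal X$, and take $D=I$ and $\gamma=1$. This $W$ is symmetric and positive semidefinite, and $We=e$. After the first step, (1) reduces the error by a factor of at most $1-\beta$ per iteration, so it converges to $X$ itself. The problems below are therefore easy if negative weights are allowed.

## III. Inpainting with Kernel Denoisers

Let $\mathcal O$ and $\mathcal M$ be the fixed sets of observed and missing pixels, with $|\mathcal O|=m$ and $\mu=m/n\in(0,1)$. By irreducibility, $\varrho(W_{\mathcal{MM}})<1$. Hence

$$E=(I-W_{\mathcal{MM}})^{-1}W_{\mathcal{MO}},\qquad S=W_{\mathcal{OO}}+W_{\mathcal{OM}}E$$

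are stochastic matrices. If $W$ is symmetric, then $S$ is symmetric and positive semidefinite.

At a missing pixel, $z_i=\hat x_i=(WZ)_i$. Eliminating these pixels from (4) and setting $\gamma_i=\gamma/d_i\le\gamma$, we get

$$\hat X_{\mathcal M}=EZ_{\mathcal O},\qquad \hat X_{\mathcal O}=SZ_{\mathcal O},\qquad z_i+(\gamma_i-1)(SZ_{\mathcal O})_i=\gamma_i b_i\quad(i\in\mathcal O). \tag{6}$$

So each missing pixel is reconstructed inside the convex hull of the points $z_i$, $i\in\mathcal O$. The question is how far these points can move from the data.

### A. A maximum principle

**Theorem 2.** For inpainting with any kernel denoiser and $0<\gamma\le2$, we have $\|H\|_\infty\le\kappa$, where

$$\kappa=1\quad(\gamma\le1),\qquad \kappa=\min\Big\{\frac{\gamma}{2-\gamma},\ 3+\frac12\log_2m\Big\}\quad(1<\gamma\le2).$$

*Proof.* Take a single channel with $|b_i|\le1$ for all $i$. Let $\zeta=|z_i|$ be the largest of the $|z_j|$, $j\in\mathcal O$. By (6), it suffices to show $\zeta\le\kappa$.

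The last equation in (6) gives $\zeta\le\gamma_i+|\gamma_i-1|\zeta$. Hence $\zeta\le1$ if $\gamma_i\le1$, and $\zeta\le\gamma/(2-\gamma)$ if $1<\gamma_i\le\gamma<2$. It remains to prove the logarithmic bound when $1<\gamma_i\le\gamma\le2$.

Suppose that $K$ has unit diagonal. Then $d_i<2$, so $S_{ii}\ge1/d_i>1/2$. Thus $(Sz)_i$ has the sign of $z_i$, and $\zeta\le\gamma_i\le2$.

Suppose that $W$ is symmetric with $D=I$, and put $Y=\frac12(I-(\gamma-1)S)$. Since $S$ is stochastic, $\|Y\|_\infty\le1$. Since $S$ is also positive semidefinite, $\|Y\|_2\le1/2$. By (6), $z_{\mathcal O}=\frac\gamma2\sum_{j\ge0}Y^jb$. Therefore

$$\zeta\le\sum_{j\ge0}\min\{1,\sqrt m\,2^{-j}\}\le3+\tfrac12\log_2m. \qquad ∎$$

### B. The threshold

For a Gaussian image, define

$$\mathcal E_\gamma=\mathbb E\,\inf_W\ \frac{\|\hat X-X\|^2}{nc}.$$

The infimum is over all kernel denoisers and is taken after $X$ is revealed. So $\mathcal E_\gamma$ is a lower bound on the error of every rule for computing weights. Filling the missing pixels with zeros has error $1-\mu$.

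**Theorem 3.** Consider inpainting of a Gaussian image.

(a) If $0<\gamma\le2$, then, with $\kappa$ as in Thm. 2,

$$\mathcal E_\gamma\ge(1-\mu)\Big(1-\kappa\sqrt{2\log(2m)/c}\Big)_+^2 .$$

(b) For every $\gamma>2$, there are constants $p$ and $C$, depending only on $\gamma$, such that

$$\mathcal E_\gamma\le C/\sqrt c\qquad\text{whenever } m\ge c^p .$$

(c) For every $\gamma>0$, if $c,m\to\infty$ and $(\log m)/c\to\alpha\in[0,\infty)$, then

$$\limsup\ \mathcal E_\gamma/(1-\mu)\le(1-\sqrt{2\alpha})_+^2 .$$

For $\gamma\le1$, the limit exists and equals the right side.

The upper bounds in (b) and (c) hold with the infimum restricted to invertible symmetric denoisers.

By (a), reaching an error of $(1-\mu)/4$ requires $2m\ge\exp(c/(8\kappa^2))$. This is exponential in $c$ for fixed $\gamma<2$, and (c) shows that exponentially many pixels suffice. Uniformly over $\gamma\le2$, we need $m\ge\exp(\Omega(c^{1/3}))$.

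The transition is abrupt. Suppose that $\mu\le1/2$, that $m$ grows faster than every power of $c$, and that $\log m=o(c^{1/3})$. Then

$$\lim_{c\to\infty}\frac{\mathcal E_\gamma}{1-\mu}=\begin{cases}1,&\gamma\le2,\\0,&\gamma>2.\end{cases}$$

We need two lemmas, proved in the Appendix. The first is a converse to (6).

**Lemma 1.** Let $\gamma>0$, and let $S$ be any symmetric, positive semidefinite, stochastic $m\times m$ matrix. Put $Z_{\mathcal O}=\gamma(I+(\gamma-1)S)^{-1}B$. Assign to each missing pixel any point in the convex hull of the rows of $Z_{\mathcal O}$, and assign $SZ_{\mathcal O}$ to the observed pixels. The resulting image is a limit of reconstructions by invertible symmetric denoisers.

The second shows that, above the threshold, nonnegative weights can amplify the data by a power of the number of pixels used.

**Lemma 2.** Let $\gamma>2$. There are $\theta>1$ and an integer $q\ge2\theta$ with the following property. For $k\ge1$, take a set divided into levels $j=0,\dots,k$, where level $j$ has $q^{2j}$ elements. On this set there is a symmetric, positive semidefinite, stochastic matrix $S$ such that, for every $b$, the vector $z=\gamma(I+(\gamma-1)S)^{-1}b$ takes the value

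$$z_0=\Lambda\sum_{j=0}^k(-1)^jw_j\,\bar b_j \tag{7}$$

at level $0$. Here $\bar b_j$ is the mean of $b$ on level $j$, $\Lambda\ge\theta^{k-1}$, and $w$ is a probability vector with $w_j\le\theta^{j-k+1}$. Neither $\Lambda$ nor $w$ depends on $b$.

We call this matrix an *amplifier*.

*Proof of Thm. 3(a).* Fix $i\in\mathcal M$. Put $u=x_i/|x_i|$ and $\xi=\max_{j\in\mathcal O}|\langle x_j,u\rangle|$. By Thm. 2, $\langle\hat x_i,u\rangle\le\kappa\xi$ for all denoisers simultaneously. Hence

$$|\hat x_i-x_i|\ge(|x_i|-\kappa\xi)_+ .$$

Given $x_i$, the variable $\xi$ is the largest absolute value of $m$ independent standard normals. Its mean is at most $t=\sqrt{2\log(2m)}$. Jensen's inequality, followed by the triangle inequality in $L^2$, gives

$$\mathbb E(|x_i|-\kappa\xi)_+^2\ge\mathbb E(|x_i|-\kappa t)_+^2\ge(\sqrt c-\kappa t)_+^2 .$$

Summing over $\mathcal M$ proves (a). ∎

*Proof of Thm. 3(b).* With $S=I$, Lemma 1 lets us keep the observed pixels and copy a fixed one of them to all missing pixels. This fallback shows $\mathcal E_\gamma\le2$, so we may assume that $c$ is large.

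Let $k$ be the least integer with $\theta^{k-1}\ge c^2$. The amplifier then has $\ell$ elements, where

$$c^4\le\ell\le2q^4c^{p_0},\qquad p_0=4\log q/\log\theta .$$

Take $p=p_0+2$. For each of the $2c$ signed coordinate vectors $v\in\mathbb R^c$, reserve a separate pool of $4\ell$ observed pixels. The pools use $8c\ell=O(m/c)$ pixels.

By Chebyshev's inequality, with probability at least $1-2c/\ell$, every pool has at least $\ell$ pixels with each sign of $\langle x_i,v\rangle$. On this event, build one amplifier in each pool. Fill level $j$ with pixels satisfying $(-1)^j\langle x_i,v\rangle>0$, choosing them by their signs and indices only.

Given the signs, the selected vectors $(-1)^jx_i$ are independent. Each has mean $\sqrt{2/\pi}\,v$ and total variance at most $c$. By (7), the value $z_0^v$ at level $0$ satisfies

$$\mathbb E\Big[\big|z_0^v/\Lambda-\sqrt{2/\pi}\,v\big|^2\,\Big|\,\text{signs}\Big]\le c\sum_jw_j^2q^{-2j}\le c\,\theta^{2-2k}\sum_j(\theta/q)^{2j}\le2c^{-3}.$$

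By Markov's inequality, all $2c$ deviations are at most $1/(4\sqrt c)$, except with probability $64/c$. Call the event that both steps succeed *good*. Its complement has probability $O(1/c)$.

For any unit vector $u$, some $v$ has $\langle u,v\rangle\ge1/\sqrt c$. On the good event,

$$\langle z_0^v,u\rangle\ge\Lambda\big(\sqrt{2/\pi}-\tfrac14\big)/\sqrt c\ge c^{3/2}/2 .$$

So the convex hull of the points $z_0^v$ contains the centered ball of radius $c^{3/2}/2$.

Apply Lemma 1 with $S$ equal to the amplifier on each selected set and to the identity elsewhere. There are three contributions to $\mathcal E_\gamma$.

- **Missing pixels.** Assign to each its nearest point in the ball. The squared error is $(|x_i|-c^{3/2}/2)_+^2\le4|x_i|^4/c^3$, which contributes $O(c^{-2})$.
- **Observed pixels.** The error is $B-SZ_{\mathcal O}=(I-S)(I+(\gamma-1)S)^{-1}B$. This matrix has spectral norm at most one and vanishes outside the pools. The contribution is at most $8c\ell/n=O(1/c)$.
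- **Outside the good event.** Use the fallback. Since $\mathbb E|x_i-x_j|^4=O(c^2)$, the Cauchy–Schwarz inequality bounds the contribution by $O(c^{-1/2})$. ∎

*Proof of Thm. 3(c).* Use Lemma 1 with $S=I$. If $\alpha>1/2$, we use only $\lceil\exp(c/2)\rceil$ of the observed pixels to form the hull. So we may assume $\alpha\le1/2$.

Form $k=\lfloor\sqrt{\min(m,c)}\rfloor$ disjoint groups of $\lfloor m/k\rfloor$ observed pixels. For a missing pixel $i$, pick from each group the point with the largest component along $x_i$, and average the $k$ points.

The maximum of $N$ independent standard normals, divided by $\sqrt{2\log N}$, tends to $1$ in $L^2$. Hence the component of the average along $x_i$, divided by $\sqrt c$, tends to $\sqrt{2\alpha}$ in $L^2$. The selection is independent of the orthogonal components, whose average has mean square $(c-1)/k=o(c)$. Since $|x_i|/\sqrt c\to1$ in $L^2$, the upper bound follows. For $\gamma\le1$, it matches (a). ∎

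For example, take $c=200$, $m=10^6$ and $\gamma\le1$. By (a), every rule for choosing weights has expected squared error at least $38\%$ of the energy in the missing pixels. The signed denoiser of Sec. II-C is exact with $201$ observed pixels.

## IV. Superresolution with Kernel Denoisers

The elimination (6) uses the fact that $A^\top A$ is diagonal. For superresolution, we use a different consequence of positivity. If $AU=0$, then $\langle LZ,U\rangle=0$ by (4). By (3), a displacement $U$ in the null space cannot move all pairs of points $z_i$ apart. This is the duality between stresses and expansive motions from rigidity theory [19].

Fix a nonnegative, normalized, finitely supported blur and a downsampling factor $f\ge2$. The image lies on a periodic square grid whose side is a multiple of $f$.

**Theorem 4.** There are constants $a,n_0>0$, depending only on the blur and on $f$, with the following property. Let $X$ be a Gaussian image with $n_0\le n\le\exp(ac)$. With probability at least $1-1/n$, every kernel denoiser and every $\gamma>0$ satisfy at least one of

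$$\frac{\|\hat X-X\|}{\sqrt{nc}}\ge\frac{a}{1+\gamma},\qquad\qquad \max_i\frac{|\hat x_i-x_i|}{\sqrt c}\ge\frac{a}{1+\gamma}\sqrt{\frac{c}{\log n}} .$$

A true pixel has norm about $\sqrt c$. For $\gamma\le2$ and $\log n=o(c)$, the second alternative means that some reconstructed pixel exceeds this size by an unbounded factor.

*Proof.* A square patch of side $t$ has $t^2$ pixels and affects $(t/f+O(1))^2$ measurements. Fix a multiple $t$ of $f$ so large that the patch supports a nonzero null vector of $A$. Take $J\ge n/(4t^2)$ disjoint translates of the patch by multiples of $t$.

Let $\Pi_l$ be the orthogonal projector onto the span of the translated null vector in patch $l$. Put $\omega_{lij}=\|\Pi_l(\mathbf 1_i-\mathbf 1_j)\|$. These numbers take finitely many values, independent of $l$ and $n$. Let $\omega$ be the smallest positive value. Whenever $\omega_{lij}>0$, define

$$g_{lij}=X^\top\Pi_l(\mathbf 1_i-\mathbf 1_j)/\omega_{lij}\in\mathbb R^c .$$

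Each $g_{lij}$ is a standard normal vector. Vectors from different patches are independent, and $g_{lji}=-g_{lij}$. We use two events.

- Every triple satisfies $\langle x_i-x_j,g_{lij}\rangle\ge c\omega/2$. The left side is a sum of $c$ independent products of Gaussians, each with mean $\omega_{lij}\ge\omega$. By Bernstein's inequality [23] and a union bound over at most $n^3$ triples, this fails with probability at most $n^{-2}$ if $a$ is small.
- For every $k\ge1$, every sum of $k$ of these vectors from distinct patches has norm at most $\sqrt{kc}+k\sqrt{10\log n}$. There are at most $n^{3k}$ such sums. By Gaussian concentration, each violates the bound with probability at most $n^{-5k}$. The total failure probability is at most $2n^{-2}$.

Assume both events hold, and fix $W$ and $\gamma$. Put $\xi_i=z_i-x_i$. Since $A\Pi_lX=0$, equations (3) and (4) give

$$\sum_{i<j,\ \omega_{lij}>0}K_{ij}\,\omega_{lij}\,\langle z_i-z_j,g_{lij}\rangle=0 .$$

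The null vector is not constant and $K$ is irreducible, so some coefficient in this sum is positive. Hence some pair has $\langle z_i-z_j,g_{lij}\rangle\le0$. By the first event, $\langle\xi_j-\xi_i,g_{lij}\rangle\ge c\omega/2$. Exchanging $i$ and $j$ if necessary, we obtain a pixel $j(l)$ and a vector $g_l$ from patch $l$ with

$$\langle\xi_{j(l)},g_l\rangle\ge c\omega/4 .$$

Suppose that pixel $j$ is chosen by $k_j\ge1$ patches. Adding these inequalities and using the second event gives

$$|\xi_j|\ge\frac{k_jc\,\omega/4}{\sqrt{k_jc}+k_j\sqrt{10\log n}}\ge\frac\omega8\min\Big\{\sqrt{k_jc},\ \frac{c}{\sqrt{10\log n}}\Big\}.$$

Since $\sum_jk_j=J$, either $\|Z-X\|^2\ge\omega^2cJ/64$, or some $|\xi_j|\ge\omega c/(8\sqrt{10\log n})$. The matrix $I-\gamma D^{-1}A^\top A$ in (4) has both induced norms at most $1+\gamma$. The theorem follows. ∎

## V. Contraction Factor

We now allow any nonconstant image $X$ and any operator satisfying Assumption 2. We measure the error by

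$$\delta=\|\hat X-X\|/\|\Pi_0X\| .$$

### A. Contraction factor for ISTA

Let $v^2=\|\Pi_0X\|^2/n$, and define

$$N(s)=n^2\Big/\sum_{i,j}\exp\Big(-\frac{|x_i-x_j|^2}{s^2v^2}\Big).$$

This is the effective number of pixel values that can be distinguished at relative scale $s$. It lies between $1$ and $n$.

**Theorem 5.** Let $r\ge1$ be an integer, and let $s>0$ satisfy $N(s)\ge2r$. For every kernel denoiser and $0<\gamma\le2$,

$$1-\varrho(P)\le\gamma\sigma_{r+1}^2+30\,\delta/s^2 .$$

Since $\varrho(P)$ is at most any operator norm of $P$, this bounds the contraction factor from below in every norm. The idea is that a nonnegative denoiser which nearly preserves an image also nearly preserves its Lipschitz functions, and these create many slow modes. Related reasoning appears in higher-order Cheeger inequalities [20].

*Proof.* Rescale so that $v=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$, and put $\Delta=1-\lambda_{r+1}\in(0,1]$.

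The matrix $P$ has the same spectrum as the $D$-self-adjoint matrix $W-\gamma W^{1/2}D^{-1}A^\top AW^{1/2}$. Hence

$$\langle u,Wu\rangle_D\le\varrho(P)\|u\|_D^2+\gamma\|AW^{1/2}u\|^2 .$$

On a subspace of codimension at most $r$, the last term is at most $\gamma\sigma_{r+1}^2\|u\|_D^2$. The Courant–Fischer theorem gives $\lambda_{r+1}\le\varrho(P)+\gamma\sigma_{r+1}^2$. It therefore suffices to prove $\delta\ge\Delta s^2/30$.

Let $\Pi$ be the Euclidean projector onto the span of $r$ leading eigenvectors of $W$. The $D$-distance to this span is at least the Euclidean distance, so

$$u^\top Lu\ge\Delta\|(I-\Pi)u\|^2\qquad(u\in\mathbb R^n). \tag{8}$$

Let $\phi$ map $\mathbb R^c$ into a Hilbert space, with $\langle\phi(x),\phi(y)\rangle=\exp(-|x-y|^2/(2s^2))$. This map is $1/s$-Lipschitz. Write $\phi(Z)$ for the array with rows $\phi(z_i)$. Apply (8) to each coordinate of $\phi(Z)$, and use (3) with $K_{ij}\ge0$:

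$$\Delta\|(I-\Pi)\phi(Z)\|^2\le\langle LZ,Z\rangle/s^2 .$$

By (4), $\|LZ\|\le2\delta\sqrt n$ and $\|Z-X\|\le3\delta\sqrt n$. Thus $\langle LZ,Z\rangle=\langle LZ,\Pi_0Z\rangle\le2\delta(1+3\delta)n$. Using the Lipschitz property again,

$$\frac{s}{\sqrt n}\|(I-\Pi)\phi(X)\|\le3\delta+\sqrt{2\delta(1+3\delta)/\Delta}. \tag{9}$$

The Gram matrix $G$ of $\phi(X)$ has trace $n$ and Frobenius norm $n/\sqrt{N(s)}$. Therefore

$$\|(I-\Pi)\phi(X)\|^2=n-\operatorname{tr}(\Pi G)\ge n-\sqrt r\,\|G\|\ge(1-2^{-1/2})n>n/4 .$$

So the left side of (9) exceeds $s/2$.

Jensen's inequality gives $2\le N(s)\le\exp(2/s^2)$, and hence $s<1.7$. If $\delta<\Delta s^2/30$, then $3\delta<0.17s<0.29$. The right side of (9) is then less than $0.17s+0.30s$, a contradiction. ∎

If the pixel values are distinct, then $N(s)\to n$ as $s\to0$. For $m<n/2$, we can take $r=m$ and obtain $1-\varrho(P)=O(\delta)$. This includes grayscale images.

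If the pixel values are pairwise at least $v$ apart, then $N(s)\ge n/2$ for $s^2=1/\log n$. Gaussian images have this separation with high probability when $c$ is a large multiple of $\log n$. For $n\ge4$, we then get

$$1-\varrho(P)\le2\sigma_{\lfloor n/4\rfloor+1}^2+30\,\delta\log n .$$

The first term vanishes for superresolution. For deblurring, it measures how much of the high frequencies the blur passes.

### B. Contraction factor for ADMM

Let the columns of $Q$ be an orthonormal basis of $\mathcal X\cap e^\perp$, and let $q_i$ be its rows. Define the coherence $\nu=n\max_i|q_i|^2\ge1$. Recall $\beta\le1$ from (5).

**Theorem 6.** Suppose $\beta>0$. There is an invertible symmetric denoiser, depending only on $\mathcal X$ and $A$, such that for all $\gamma\ge1$,

$$\|R\|_2\le1-\frac{\beta^5}{500\,\nu}\qquad\text{and}\qquad\delta\le\frac{6\nu}{\sqrt{\beta^3\gamma}} .$$

Thus the error can be made arbitrarily small without degrading the bound on the contraction factor. The denoiser is a global guided filter [21], corrected so that it is invertible and $(W^{-1}-I)X$ lies in the range of $A^\top$.

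*Proof.* **Construction.** Put $a=Ae/\|Ae\|$ and $M=A^\top(I-aa^\top)A$. Then $0\preceq M\preceq I$ and $Me=0$. Since $u^\top Mu=\min_t\|A(u-te)\|^2$, we have $Q^\top MQ\succeq\beta I$. Assumption 2 and the identity $\|A^\top Ae\|_1=\|Ae\|^2$ give $\|M\|_\infty\le2$. Define

$$\tau=3\nu/\beta,\qquad \eta=\beta^2/(18\nu),\qquad C=(I+\tau Q^\top MQ)^{-1},$$

$$Y=(I+\tau M)QC,\qquad T=\Pi_0-YQ^\top,\qquad W=\tfrac1nee^\top+QCQ^\top+\eta\,T^\top T .$$

We have $Q^\top Y=I$ and $e^\top Y=0$. Hence $Te=0$ and $TY=0$, which give

$$We=e,\qquad W(I+\tau M)Q=Q. \tag{10}$$

**Positivity and spectrum.** Since $\|C\|_2\le1/(1+\tau\beta)$, we have $\|Y\|_2\le1/\beta$. Also, each row of $Y$ has norm at most $(2/\beta)\sqrt{\nu/n}$. The entries of $QCQ^\top$ are at least $-1/(3n)$. The entries of

$$T^\top T=\Pi_0-YQ^\top-QY^\top+QY^\top YQ^\top$$

are at least $-(1+4\nu/\beta+\nu/\beta^2)/n\ge-6\nu/(\beta^2n)$. Thus $W_{ij}\ge1/(3n)$, and $W$ is a symmetric denoiser. The matrix $W-ee^\top/(3n)$ is nonnegative with row sums $2/3$, so the eigenvalues of $W$ on $e^\perp$ are at most $2/3$.

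For $u\perp e$, the identity $u=Tu+YQ^\top u$ gives $\|u\|\le\|Tu\|+\|Q^\top u\|/\beta$. Also, $u^\top Wu\ge\eta\|Tu\|^2+\|Q^\top u\|^2/(1+\tau)$. By the Cauchy–Schwarz inequality,

$$\|u\|^2\le\Big(\frac1\eta+\frac{1+\tau}{\beta^2}\Big)u^\top Wu\le\frac{22\nu}{\beta^3}\,u^\top Wu .$$

So these eigenvalues lie in $[\lambda,2/3]$, where $\lambda=\beta^3/(22\nu)$.

**Contraction.** Let $\|u\|=1$ and $t=\|\Pi_0u\|$. Then $\|Vu\|^2\le1-3\lambda t^2$. Since $\|F\|_2\le1$,

$$\|Ru\|\le1-\tfrac34\lambda t^2 .$$

For $\hat e=e/\sqrt n$, we have $R\hat e=(I+\gamma A^\top A)^{-1}\hat e$. The inequality $(1+\gamma y)^{-2}\le1-3y/4$ on $[0,1]$ gives $\|R\hat e\|\le1-3\beta/8$. Hence also

$$\|Ru\|\le1-3\beta/8+t .$$

Use the second bound if $t\le\beta/4$, and the first otherwise. This yields $\|R\|_2\le1-3\lambda\beta^2/64\le1-\beta^5/(500\nu)$.

**Error.** Let $x$ be a column of $X$, let $\hat x$ be its reconstruction, and put $u=\hat x-x$. By (10), $(W^{-1}-I)x=\tau M\Pi_0x=A^\top y$ for some $y$ with $\|y\|\le\tau\|\Pi_0x\|$. The fixed-point equation is $(W^{-1}-I)\hat x=-\gamma A^\top Au$. Therefore

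$$u^\top(W^{-1}-I)u+\gamma\|Au\|^2=-\langle y,Au\rangle .$$

Since $W^{-1}-I\succeq\Pi_0/2$, we get $\|Au\|\le\|y\|/\gamma$ and $\|\Pi_0u\|\le\|y\|/\sqrt{2\gamma}$. The constant part of $u$ satisfies $\sqrt\beta\,\|u-\Pi_0u\|\le\|Au\|+\|\Pi_0u\|$. Together these give $\|u\|\le2\|y\|/\sqrt{\beta\gamma}$. Summing squares over the columns proves the bound on $\delta$. ∎

If only accuracy is required, ordinary NLM is enough. This is a flat-limit effect, as in radial basis function interpolation [22].

**Proposition 2.** Fix $X$ and $A$ with $\beta>0$. Let $K_{ij}=\exp(-|x_i-x_j|^2/(2h^2))$ for all pairs of pixels, and take $\gamma=nh^3$. Then $\delta=O(1/h)$ as $h\to\infty$.

For a Gaussian image, this kernel is almost surely invertible. So PnP-ADMM with NLM reaches any accuracy from $c+1$ observed pixels.

### C. Discussion

Thms. 2, 3(a) and 4 hold for all kernel denoisers simultaneously. They therefore cover weights produced by any network. They also cover fixed points of schemes that recompute the weights at each step, provided the final weights satisfy Assumption 1. Better training cannot remove these obstructions.

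The results have limits. The Gaussian model describes images whose pixel values fill $c$ dimensions, so $c$ should be read as an intrinsic dimension. Thms. 3(a) and 4 say little for one or three channels. The upper bounds assume noiseless data, an exact guide and an unrestricted window. The construction in Thm. 3(b) locates the threshold, but its exponent $p$ is large and we give no bound on its iteration count.

## VI. Conclusion

Nonnegative weights give kernel denoisers their convergence guarantee, and they also limit the reconstruction. For multichannel inpainting of Gaussian images, the limitation is exponential at every step size for which Thm. 1 guarantees convergence of ISTA. It becomes polynomial as soon as the parameter exceeds two. For undersampled images with distinct pixel values, ISTA must slow down as its limit becomes accurate, whereas ADMM under restricted injectivity need not. The choice of algorithm thus matters even though the fixed-point equations agree.

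Three questions remain. We do not know the exact growth of the sample size at $\gamma=2$, or the best exponent $p$ above it. We also do not know how closely a small search window can approach Thm. 6 in the presence of noise.

## Appendix

### A. Proof of Lemma 1

Write the chosen points as $EZ_{\mathcal O}$ with $E$ stochastic. The matrix $I+(\gamma-1)S$ is invertible, so the target image depends continuously on $S$. After mixing $S$ with a small multiple of $\frac12(I+ee^\top/m)$, we may assume that $S$ is positive definite with positive entries. List the observed pixels first, and put

$$W_\epsilon=\begin{pmatrix}S-\epsilon\operatorname{diag}(E^\top e)&\epsilon E^\top\\ \epsilon E&(1-\epsilon)I\end{pmatrix}.$$

For small $\epsilon>0$, this matrix is symmetric, stochastic, irreducible and positive definite. Its matrices in (6) are $E$ and $S+O(\epsilon)$. Letting $\epsilon\to0$ proves the lemma. ∎

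### B. Proof of Lemma 2

Let $t=\gamma-1>1$. Choose an integer $q$ so large that

$$\theta:=\frac{t\,q^2/(q+1)^2}{1+2t/q}>1 .$$

This is possible because $\theta\to t$ as $q\to\infty$. The definition also gives $\theta\le q/2$.

Let $\Gamma$ be the tridiagonal stochastic matrix on $\{0,\dots,k\}$ with

$$\Gamma_{j,j+1}=\frac{q^2}{(q+1)^2},\qquad\Gamma_{j+1,j}=\frac1{(q+1)^2}.$$

Its diagonal entries are at least $2q/(q+1)^2$, and $\Gamma_{jj}\le2/q$ for $j<k$. Conjugation by $\operatorname{diag}(q^j)$ makes $\Gamma$ symmetric, with off-diagonal entries $q/(q+1)^2$. This symmetric matrix is diagonally dominant, hence positive semidefinite.

For $i$ in level $j$ and $i'$ in level $j'$, put $S_{ii'}=\Gamma_{jj'}/q^{2j'}$. Then $S$ is symmetric and stochastic. It acts as $\Gamma$ on vectors that are constant on each level, and it annihilates their orthogonal complement. So $S$ is positive semidefinite.

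Averaging the equation for $z$ over each level gives $(I+t\Gamma)\bar z=\gamma\bar b$. Hence $z_0=\gamma\sum_jg_j\bar b_j$, where $g$ is row $0$ of $(I+t\Gamma)^{-1}$. Gaussian elimination from the last index gives

$$g_0=\frac1{\pi_0},\qquad g_j=-\frac{t\,\Gamma_{j-1,j}}{\pi_j}\,g_{j-1},$$

with pivots

$$\pi_k=1+t\Gamma_{kk},\qquad \pi_j=1+t\Gamma_{jj}-\frac{t^2\Gamma_{j,j+1}\Gamma_{j+1,j}}{\pi_{j+1}} .$$

The pivots are positive because $I+t\Gamma$ is diagonally similar to a positive definite matrix. Thus the signs of the $g_j$ alternate.

Moreover, $\pi_j\le1+t\Gamma_{jj}$. It follows that $g_0\ge1/\gamma$, and that $|g_j|\ge\theta|g_{j-1}|$ for $1\le j<k$. Set $\Lambda=\gamma\sum_j|g_j|$ and $w_j=\gamma|g_j|/\Lambda$. Then $\Lambda\ge\theta^{k-1}$. For $j<k$, we have $w_j\le\theta^{j-k+1}w_{k-1}\le\theta^{j-k+1}$. Finally, $w_k\le1\le\theta$. ∎

### C. Proof of Proposition 2

Centering the guide changes neither $K$ nor $\mathcal X$. We may therefore assume $e^\top X=0$ and bound the error for an arbitrary $x\in\mathcal X$. Taylor expansion gives, for some vector $w=w(h)$,

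$$W=ew^\top+\frac{XX^\top}{nh^2}+O(h^{-4}),\qquad \gamma D^{-1}=h^3\big(I+O(h^{-2})\big).$$

Put $u=\hat x-x$ and $t=\|x\|+\|u\|$. The input to the denoiser is $z=-h^3A^\top Au+O(ht)$. Hence

$$\hat x=Wz=(w^\top z)\,e-\frac hnXX^\top A^\top Au+O(t/h).$$

Let $\Pi_\perp$ be the orthogonal projector onto $\mathcal X^\perp$. Applying $\Pi_\perp$ gives $\Pi_\perp u=O(t/h)$. Applying $\Pi_0$ gives $XX^\top A^\top Au=O(t/h)$. Also, $e^\top A^\top Au=0$ by (4), since $e^\top L=0$.

The linear map

$$u\mapsto\big(\Pi_\perp u,\ XX^\top A^\top Au,\ e^\top A^\top Au\big)$$

does not depend on $h$, and it is injective. Indeed, if all three components vanish, then $u\in\mathcal X$ and $A^\top Au\perp\mathcal X$. Thus $Au=0$, and $u=0$ because $\beta>0$. It follows that $\|u\|=O\big((\|x\|+\|u\|)/h\big)$, so $\|u\|=O(\|x\|/h)$ for large $h$. ∎
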